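# Leading eigenvectors of sparse random sign matrices with bounded fluctuating degrees: localization transition and exact fractal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjacency matrix of a random network of $N$ nodes with independent unbiased signs on its links. The degrees are prescribed, bounded and at least three, and at least two values occur with positive frequency. For each fixed $0<\gamma<1$ we prove that, with high probability, all but a vanishing fraction of the first $N^\gamma$ eigenvectors have inverse participation ratio $N^{-D(\gamma)+o(1)}$. Here $D(\gamma)=0$ if $\beta\gamma\le1$ and $D(\gamma)=(\beta\gamma-1)/(\beta-1)$ otherwise, where $\beta\in(0,2)$ is determined by the cavity recursion. The entries are $0$ and $\pm1$, and no continuous randomness is added. The main tool is a Wegner-type estimate, valid down to the level spacing up to arbitrarily small powers of $N$, in which the order of the subtrees along a path replaces a random potential.

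## 1. Introduction

Sparse random matrices describe disordered media and underlie spectral methods on networks. In both settings one needs to know how many nodes the leading eigenvectors occupy. For a unit vector $V$ this is measured by the inverse participation ratio, $\mathrm{IPR}=\sum_iV_i^4$.

The case of equal degrees is well understood. With random signs the first eigenvalue obeys the Tracy–Widom law [2], and without signs all eigenvectors are known to be extended [3]. Kabashima and Takahashi [1] examined what changes when the degrees take two values $c_1<c_2$. Their replica and cavity analysis indicates that, for weakly biased signs, the first eigenvalue comes from rare aggregates of nodes of degree $c_2$ and approaches $2\sqrt{c_2-1}$ at the rate $(\ln\ln N)^{-2}$. The IPR they measured was well below that of one aggregate, and they suggested the coexistence of many aggregates as the reason. This leaves open how many aggregates an eigenvector occupies.

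These eigenvalues form a Lifshitz tail [4]. On infinite trees with a continuous random potential, Aizenman and Warzel [5] proved that distant resonances can delocalize such a tail. On random regular graphs of large degree with a Gaussian potential, Liu and Lopatto [6] established a mobility edge for averages over energy windows of fixed width.

For individual eigenvectors of matrices with discrete entries, localization has been proved around nodes of diverging degree [7, 8]. In particular, Alt, Ducatez and Knowles [7] localize the first $N^\mu$ nontrivial eigenvectors of critical Erdős–Rényi graphs for $\mu<1/24$, while the expected threshold is $1/4$. Their main difficulty is that discrete randomness provides no Wegner estimate.

Here we determine the IPR exponent of most eigenvectors of rank up to $N^\gamma$, for every $\gamma<1$, in the ensemble of [1] with unbiased signs and degrees at least three. We know of no earlier proof of such an exponent, or of the exact rank of the transition, for a sparse ensemble with discrete entries. The formula agrees with the non-rigorous one for Lévy–Rosenzweig–Porter matrices [9]. For the Gaussian version of that model, non-ergodic delocalization was proved in [10].

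We borrow local resampling from [3], resolvent moment inequalities from [11], and the idea of free sites from [12]. The function $\varphi$ below is the analogue of the free energy of [5].

Section 2 defines the model and states the theorem. Section 3 collects the tools, and section 4 gives the estimates on defects and resonances. Section 5 proves the theorem, and section 6 is a summary. Auxiliary proofs are in the appendices.

## 2. Model definition and main result

Fix a probability distribution $(p_k)_{3\le k\le d}$ with $0<p_d<1$. Choose a simple graph uniformly among those with a given degree sequence, in which $Np_k+O(1)$ nodes have degree $k$ (none if $p_k=0$). Set $J_{ij}=J_{ji}=\pm1$ independently and with equal probabilities on the links, and $J_{ij}=0$ elsewhere. For a bimodal distribution this is the model of [1] at bias $\Delta=0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues, and let $V^1,V^2,\dots$ be any corresponding orthonormal eigenbasis.

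Put $K=d-1$, $\Lambda_0=2\sqrt K$ and $\bar c=\sum kp_k$. Let $\mathbb T$ be the branching tree with root $o$ in which a node has $k-1$ children with probability $kp_k/\bar c$. Its mean offspring number is $\nu\in(2,K)$. Solve the cavity recursion
$$g_u=\Big(E-\sum_{v\text{ child of }u}g_v\Big)^{-1}\tag{1}$$
on $\mathbb T$ at $E=\Lambda_0$, as the increasing limit from zero boundary values. Then $1/\Lambda_0\le g_u\le K^{-1/2}$. Define
$$w(x)=\prod_{u\in[o,x)}g_u,\qquad Z_n(s)=\sum_{|x|=n}w(x)^s,\qquad \varphi(s)=\lim_{n\to\infty}\frac1n\ln\mathbb EZ_n(s).$$
The limit exists for $s\ge0$ (appendix A). The bounds on $g_u$ make $\varphi$ continuous and strictly decreasing, with $\varphi(0)=\ln\nu$ and $\varphi(2)<0$. Let $\beta$ be its zero, and put
$$D(\gamma)=\begin{cases}0,&\beta\gamma\le1,\\ (\beta\gamma-1)/(\beta-1),&\beta\gamma>1.\end{cases}$$

**Theorem 1.** *Fix $0<\gamma<1$ and $\epsilon_0>0$. There is $c>0$ such that, with probability tending to one, all but at most $N^{\gamma-c}$ of the indices $k\le N^\gamma$ satisfy:*

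*(i) $V^k$ has squared norm $1-o(1)$ on a set of at most $N^{D(\gamma)+\epsilon_0}$ nodes;*

*(ii) $\max_i(V^k_i)^2\le N^{-D(\gamma)+\epsilon_0}$.*

*For these indices $\frac12N^{-D(\gamma)-\epsilon_0}\le\mathrm{IPR}\le N^{-D(\gamma)+\epsilon_0}$. Moreover, (i) holds for every $k\le N^\gamma$ if $D(\gamma)$ is replaced by $\gamma$.*

The last statement gives $\mathrm{IPR}=N^{-o(1)}$ for the first eigenvector. If $\beta>1$, the transition occurs at rank $N^{1/\beta}$. Beyond it, and up to rank $N^\gamma$ for any $\gamma<1$, most eigenvectors are extended but not ergodic.

Both cases occur. If $c_1$ is the smallest degree, comparison with regular trees gives
$$\frac{\ln\nu}{\ln(\sqrt K+\sqrt{d-c_1})}\le\beta\le\frac{2\ln\nu}{\ln K}.$$
Thus $\beta>1$ for every mixture of degrees 4 and 5, whereas $\beta<1$ for degrees 3 and 7 with $p_7\le0.05$.

## 3. Analytical bases: cavity and switching methods

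We use the scales
$$\ell=\ln\ln N,\quad a=\lceil\ell^{1/2}\rceil,\quad t=\lceil2\ell\rceil,\quad h=\lceil\ell^9\rceil,\quad r=\lceil\ell^{-2}\ln N\rceil,\quad\kappa=N^{-1/\ell}.$$
For all constants $c,C>0$ we have $e^{\ell^C}\ll e^{cr}$ and $C^r\ll\kappa^{-1}=N^{o(1)}$. We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* for a failure probability smaller than every power of $N$. Unmarked norms are Euclidean, and $B(x,i)$ is a ball in the graph.

### 3.1. Cavity method

For a finite forest $T$ of degrees at most $d$, let $A_T$ be its adjacency matrix, $\lambda(T)<\Lambda_0$ its first eigenvalue, and $G_T=(E-A_T)^{-1}$. Signs on a forest can be removed by a gauge transformation. For $E>\lambda(T)$ the entries of $G_T$ are sums over walks, so they are non-negative, increase with $T$ and decrease with $E$. On a rooted tree, $G_T(o,x)=\prod_{u\in[o,x]}g_u$.

The next two lemmas are proved in appendix A.

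**Lemma 2.** *The following hold on $\mathbb T$ at $E=\Lambda_0$.*

*(a) Changing the values at depth $m$ within $[0,K^{-1/2}]$ changes $g_o$ by a factor of at most $1+2/(m+1)$.*

*(b) If $s\ge0$ and $\theta>\max(e^{\varphi(s)},K^{-s/2})$, then $\mathbb P(Z_n(s)>y\theta^n)\le Ce^{-cy}$.*

*(c) If $0\le s<\beta$, then $\mathbb P(Z_n(s)<e^{cn})\le\exp(-e^{cn})$ for large $n$.*

**Lemma 3.** *On $\mathbb T$ at $E=\Lambda_0$, $\sup_y\mathbb P(|g_o-y|\le\delta)\le\delta^{1-o(1)}$ as $\delta\to0$.*

Call a node of a forest *aggregated* if more than $K^a/2$ nodes lie at distance exactly $a$ from it. A forest without aggregated nodes is *thin*.

**Lemma 4.** *Let $T$ be thin and $|E-\Lambda_0|\le\ell^{-3/2}$. Then $\lambda(T)\le\Lambda_0-c/\ell$ and $g_u(E)=(1+o(1))g_u(\Lambda_0)$. The walks of length at least $i$ contribute at most $C\ell e^{-ci/\ell}$ to $G_T$ in operator norm.*

*Proof.* Root each component at a leaf and put $(Sf)(u)=K^{-1/2}\sum_{v\text{ child of }u}f(v)$. Then $\|S\|\le1$, $\|S^a\|^2\le1/2$ and $A_T=\sqrt K(S+S^{\rm T})$. For a unit vector $f$,
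$$\Lambda_0-f^{\rm T}A_Tf\ge\sqrt K\|f-Sf\|^2\ge\sqrt Ka^{-2}\|f-S^af\|^2\ge c/\ell .$$
The other claims follow from the spectral theorem and the geometric series. ∎

We realize $\mathbb T$ inside the full $K$-ary tree: each site has an independent label $k$ and keeps the links to its first $k-1$ children. Whether a site is aggregated in this forest depends only on the labels within distance $a$. The sites at distance $a$ descend from the site itself or from one of its $a$ nearest ancestors. Lemma 2(b) with $s=0$ and $\nu<\theta<K$ therefore gives
$$\mathbb P(\text{a given site is aggregated})\le\exp(-e^{ca})\le\exp(-\ell^{30}).\tag2$$

### 3.2. Switching method

We work in the configuration model, in which the half-edges are paired uniformly at random. The result is simple with probability bounded below and is then uniform [13], so this suffices.

A *pattern* is a set of $m=N^{o(1)}$ prescribed pairs. It occurs with probability $(1+o(1))(N\bar c)^{-m}$, so disjoint patterns are independent up to a factor $1+o(1)$. An exploration of $N^{o(1)}$ half-edges closes a cycle with probability at most $N^{-1+o(1)}$. Each tree-shaped outcome has its branching-process probability up to a factor $1+o(1)$.

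We use two operations. In both, new links receive fresh signs.

*Releasing.* Suppose that we have conditioned on a pattern containing the pair $(e,e')$. Choose a half-edge $f\ne e$ uniformly outside the other prescribed pairs. If $f\neq e'$, pair $e$ with $f$, and $e'$ with the former partner of $f$. This removes the conditioning on $(e,e')$.

*Tying.* After revealing a pattern, select $k$ couples of unrevealed half-edges, and suppose that no two selected half-edges are paired together. Pair the members of each couple with each other, and likewise their former partners. This yields a matrix $J'$ and a list of $k$ oriented links $(q,q^*)$ joining the former partners. The operation on pairings is a bijection. Hence, given $J'$, the list is a uniform sample without replacement from its unrevealed links. The signs of the deleted links are independent of both.

The *branch* of a half-edge consists of the nodes reached by non-backtracking paths starting with it. Depth is measured from the first such node.

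**Lemma 5.** *(a) Let $\Psi$ take values in a normed space, let $|z|\le d+1$, and suppose that $\|(z-J)\Psi(v)\|\le\rho$ at each node of a branch at $y$ that is a tree to depth $2i+1$. If $\|\Psi(y)\|\ge2(4d)^i\rho$, there are $2^i$ outward half-edges with disjoint branches, at nodes $b$ within distance $2i$ of $y$, such that $\|\Psi(b)\|\ge(4d)^{-i}\|\Psi(y)\|$.*

*(b) Let a property of $\mathbb T$, decided by exploring $N^{o(1)}$ nodes, fail with probability at most $e^{-\ell^2}$. W.o.p. no node has $2^{t-1}$ failing branches starting within distance $2t$ whose explored parts are disjoint and, with the paths to them, form a tree.*

*Proof.* (a) The equation at a child $v$ of $y$ shows that $v$ or one of its children has $\|\Psi\|\ge\|\Psi(y)\|/(4d)$. That node has at least two children, and we iterate.

(b) The probability is at most $2N(d^{2t+2}e^{-\ell^2})^{2^{t-1}}$, and $2^{t-1}\ge\ln N$. ∎

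## 4. Defects and resonances

### 4.1. Defects

Let $\mathcal M_x$ be the pattern of all links with an end in $B(x,2r)$. Appendix B proves the following.

**Proposition 6.** *Fix $0<\gamma<1$ and $\max(1,\beta)<s<2$. There are a deterministic $E_\gamma\in[\Lambda_0-C\ell^{-2},\Lambda_0]$ and a set $\mathcal D$ of nodes, with membership of $x$ determined by $\mathcal M_x$, such that the following hold with $E_-=E_\gamma-e^{-\ell^2}$.*

*(a) $\mathbb E|\mathcal D|^2\le N^{2\gamma+o(1)}$, and w.h.p. at least $N^\gamma$ eigenvalues are at least $E_\gamma$.*

*(b) W.o.p. the restriction $J^\circ$ of $J$ to the complement of $\mathcal D$ has all its eigenvalues below $E_-$, and $\|(z-J^\circ)^{-1}\|_{s\to s}\le N^{o(1)}$ for all $z$ within $2\kappa$ of $[E_\gamma,d]$.*

By interlacing, at most $|\mathcal D|$ eigenvalues of $J$ exceed $E_-$. Using the proposition with $\gamma/2$, we see that w.h.p. at most $N^{\gamma/2+o(1)}$ exceed $\Lambda_0$. We may discard those when proving (i) and (ii).

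If $(z-J)f=0$ off $\mathcal D$, then $f=(z-J^\circ)^{-1}J(f1_{\mathcal D})$ there. Hence
$$\|f\|_s\le N^{o(1)}\|f1_{\mathcal D}\|_s,\qquad\|f\|\le N^{o(1)}\|f1_{\mathcal D}\|.\tag3$$
We also note that, for fixed $\epsilon>0$,
$$\|f\|_s\le N^{o(1)}m^{1/s-1/2}\quad\Longrightarrow\quad\sum_{i:\,f_i^2<1/(mN^\epsilon)}f_i^2=o(1).\tag4$$
If $\|f\|\le2$, at most $4mN^\epsilon$ entries are excluded from this sum. With $m=|\mathcal D|$ and Hölder's inequality, (3) and (4) prove the last statement of theorem 1.

### 4.2. Probes

Fix $0<\epsilon<\min(\gamma,1-\gamma)/10$ and put $M=N^{\gamma+3\epsilon}$. From now on
$$z=E+\mathrm i\eta,\qquad E_\gamma-\kappa\le E\le\Lambda_0+\kappa,\qquad N^{-\gamma}\le\eta\le\kappa .$$
Only polynomially many values of $z$ will be used, so w.o.p. statements hold for all of them together. Write
$$G=(z-J)^{-1},\qquad\bar G(x)=\sum_k\frac{(V^k_x)^2}{|\lambda_k-z|},\qquad\Sigma(z)=\sum_{\lambda_k>E_-}\frac1{|\lambda_k-z|}.$$
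Then $|G(x,y)|\le\max(\bar G(x),\bar G(y))$ and $\eta\|G\delta_x\|^2=|\mathrm{Im}\,G(x,x)|$. By interlacing,
$$\text{changing }N^{o(1)}\text{ links changes }\Sigma\text{ by at most }N^{o(1)}/\eta=o(M).\tag5$$

A half-edge at a node $b$ has two *probes* in its branch.

- The *ball probe* is the branch down to depth $\lceil\ell^6\rceil$. Its deepest nodes are its *tips*.
- The *path probe* consists of a path $v_1,\dots,v_n$, with $n=\lceil\ln^2N\rceil$, and of all the other children of these nodes, which are its *tips*. The path leaves each node by the half-edge that follows the entering one in a fixed cyclic order. The tip on the half-edge of $v_i$ preceding the entering one is denoted by $u_i$.

Children of tips are *ports*. The *domain* of $x$ consists of $B(x,4r)$, the probes of its half-edges, and the branches rooted at their ports down to depth $h+1$. A domain has $N^{o(1)}$ nodes. Each node lies in $N^{o(1)}$ domains, since the rule for the path can be run backwards. Let $X$ be the set of nodes whose domain does not induce a tree. Then $\mathbb E|X|\le N^{o(1)}$.

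For a port $q$, define $g_q$ by (1) at energy $E$ on its branch cut at depth $h$. Extend $g$ to the probe by (1).

A ball probe is *clean* if it forms a thin tree together with these cut branches. A path probe is *clean* if the tree so formed below each tip is thin, and no interval of length $\chi$ contains more than $\chi^{1-\epsilon/4}n$ of the numbers $g_{u_i}$. Here $\chi$ is a small constant fixed in lemma 8. By (2), lemmas 2(a), 3 and 4 and Hoeffding's inequality, cleanness fails in $\mathbb T$ with probability at most $e^{-\ell^2}$. Since $K\ge3$, on a clean probe $1/d\le g\le0.6$.

Put $\delta_N=e^{-\ell^7}$. A probe in the domain of $x$ *radiates* at $z$ if, for every vector $\psi$ and every port $q$ with tip $u$,
$$|\psi(q)-g_qJ_{qu}\psi(u)|\le\delta_N(|\psi(u)|+\zeta),\qquad\zeta=\eta^{1/2}\|\psi\|+\eta^{-1/2}\|1_{\Theta^c}(z-J)\psi\|,\tag6$$
where $\Theta$ consists of the probe, $b$ and $x$. This property is unaffected by rewiring links inside the probe.

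**Lemma 7.** *Fix $C$. W.o.p. the following holds if $\Sigma(z)\le CM$ and $x\notin X$. In any family of outward half-edges in $B(x,4r)$ with disjoint branches, fewer than $k=\lceil\ell\rceil$ have a probe of a given kind that is clean but does not radiate.*

*Proof.* The *address* of a half-edge is the sequence of choices leading to it from $x$. Fix the addresses of $k$ probes, and in each that of a failing port and of a sibling of it. There are $N^{o(k)}$ possibilities. Reveal the probes and the paths to them, and enlarge $\Theta$ to contain all their nodes; this only decreases $\zeta$. Tie the $k$ couples of ports. By (5) we may assume that $J'$ has $\Sigma\le(C+1)M$. Let $G'$ be its resolvent.

For a link $e$ of $J'$, let $U_e$ be the set of nodes within distance $h+1$ of it. For a set $S$ of links, let $P_S$ be the orthogonal projection onto the span of the vectors $G'\delta_y$, where $y$ is in $\Theta$ or is an end of a link in $S$. Say that $e\in\mathrm{cl}(S)$ if
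$$\sum_{y\in U_e}\|P_S\delta_y\|^2>\eta\qquad\text{or}\qquad\sum_{y\in U_e}\sum_{\lambda'_j>E_-}\frac{(V'^{\,j}_y)^2}{|\lambda'_j-z|}>1 .$$
This map is increasing, and taking traces gives $|\mathrm{cl}(S)|\le N^{o(1)}(M+N^\gamma|S|)$. Apply appendix C with $Q=N^{(1-\gamma)/4}$. Sampling without replacement costs a factor of at most 2, so all $k$ tied links lie in the closure of the others with probability at most $2Q^{-k}$. It remains to prove (6) for the ends of a tied link $e=(q,q^*)$ outside the closure of the others.

Put $U=U_e$ and $L=3e^{\ell^2}$. Splitting the spectrum at $E_-$ gives $\|1_UG'1_U\|\le L$ and $\|G'1_U\|^2\le L/\eta$. Write
$$(z-J')\psi=\rho+f+f',$$
where $\rho=1_{\Theta^c}(z-J)\psi$, $f$ is the restriction of $(J-J')\psi$ to $\{q,q^*\}$, and $f'$ is supported on $\Theta$ and the other tied links. Since $G'f'$ is in the range of the projection,
$$\|1_UG'f'\|\le\sqrt\eta\,\|G'f'\|=\sqrt\eta\,\|\psi-G'\rho-G'f\|\le\zeta+\sqrt L\|f\|.$$
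Consequently
$$\|1_U\psi\|\le CL\big(\zeta+|\psi(u)|+|\psi(q)|+|\psi(q^*)|\big).$$
On the other hand, solving for $\psi$ on the thin branch of $q$ and using lemma 4 gives
$$|\psi(q)-g_qJ_{qu}\psi(u)|\le e^{-c\ell^8}(\|1_U\psi\|+\zeta),$$
and likewise for $q^*$. Together these inequalities give (6). ∎

By lemmas 5(b) and 7, among $2^t$ half-edges as in lemma 5(a), at least one has a clean probe that radiates at two prescribed values of $z$ with the same real part.

Radiation determines a solution on the probe. Let $\alpha_v$ be the product of the factors $g_yJ_{yy^-}$ along the path from $b$ to $v$, where $y^-$ is the parent of $y$. Suppose that $|(z-J)\psi|\le\delta_N\zeta$ on a clean radiating probe. Induction from the tips gives
$$|\psi(v)-g_vJ_{vv^-}\psi(v^-)|\le e_v(|\psi(v^-)|+\zeta).$$
In a ball probe, $e_v$ grows by a bounded factor per level. So at its nodes and ports
$$\psi(v)=\alpha_v\psi(b)+O(e^{C\ell^6}\delta_N)(|\psi(b)|+\zeta).\tag7$$
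In a path probe, $e_{v_i}\le0.7e_{v_{i+1}}+C\delta_N$. Hence $e_v=O(\delta_N)$, and since $n\delta_N\to0$,
$$\psi(v)=(1+o(1))\alpha_v\psi(b)+o(\zeta).\tag8$$

### 4.3. A Wegner estimate without a density

Permute the tips $u_1,\dots,u_n$ among the nodes $v_1,\dots,v_n$, each tip keeping its branch and the sign of its link. This preserves the probability of a configuration, cleanness and radiation. Let $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to a uniform permutation.

**Lemma 8.** *If a path probe at $b$ is clean and radiates at $z$, then $\mathbb E_\pi|G(b,b)|^s\le N^\epsilon\eta^{1-s}$ for $1\le s\le2$.*

*Proof.* Put $m=1/G(b,b)$ and $\psi=mG\delta_b$. Then $\psi(b)=1$, $(z-J)\psi=m\delta_b$ and $\eta\le\zeta^2=\mathrm{Im}\,m\le|m|$. Write $\alpha_i=\alpha_{v_i}$.

Consider two arrangements, one marked by a star, that agree at all positions up to $n/2$ except $i$. The recursion (1) contracts along the path, so $\alpha_i^*/\alpha_i$ lies between two positive constants. By (8), $\psi=o(\zeta)$ at the positions beyond $n/2$, and similarly for $\psi^*$. The symmetry of the matrices and (8) now give
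$$m-m^*=(\psi^*)^{\rm T}(J^*-J)\psi=(g_{u_i^*}-g_{u_i})\alpha_i\alpha_i^*+o(\alpha_i^2+|m|+|m^*|).\tag9$$

Let $\eta\le y\le1$, and take an arrangement with $|m|\le\chi y$. Let $i\ge1$ be the first index with $\alpha_i^2\le y$. Then $\alpha_i^2\ge y/d^2$ and $i=O(\ln N)$. By (9), exchanging $u_i$ with any of the at least $n/2$ tips beyond position $n/2$ gives $|m^*|\le C_1y$.

Conversely, fix the resulting arrangement. There are $O(1)$ possibilities for $i$, because $(\alpha_i^*)^2$ decreases geometrically and must be comparable to $y$. Apply (9) to two preimages with the same $i$. It shows that their values $g_{u_i}$ differ by $O(\chi)$. By cleanness there are $O(\chi^{1-\epsilon/4}n)$ preimages. Double counting gives
$$\mathbb P_\pi(|m|\le\chi y)\le C_2\,\chi^{1-\epsilon/4}\,\mathbb P_\pi(|m|\le C_1y),$$
with $C_1,C_2$ independent of $\chi$. For small $\chi$, iteration yields $\mathbb P_\pi(|m|\le y)\le Cy^{1-\epsilon/2}$. Since $|m|\ge\eta$, integration finishes the proof. ∎

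**Lemma 9.** *Fix $C$. W.o.p., if $\Sigma(z)\le CM$ and $x\notin X$, there are $z'=E+\mathrm i\tau$, with $\tau=2^j\eta\le\kappa$ and $j\ge0$, and a node $b$ at distance between $2r+2$ and $4r$ from $x$, with the following properties. An outward path probe at $b$ is clean and radiates at $z'$. For all $y$ in this probe or in $B(x,\mathrm{dist}(x,b))$,*
$$\bar G(x)+|G(x,y)|\le N^{o(1)}\big(1+|G(b,b;z')|\big).\tag{10}$$

*Proof.* The numbers $m_i=1+\max_{y\in B(x,i)}\bar G(y)$ increase and lie in $[1,N]$. Hence $m_{i+2t+2}\le e^{C\ell^3}m_i$ for some $i\in[2r+2,3r]$.

Suppose first that $m_i>\kappa^{-2}$. Summing over the dyadic values of $\tau$, we have
$$\bar G(y)\le\kappa^{-1}+4\sum_\tau|\mathrm{Im}\,G(y,y;E+\mathrm i\tau)|.$$
So for some $\tau$ the function $\Psi(y)=\sqrt\tau\,G(z')\delta_y$ has $\|\Psi(y)\|^2\ge cm_i/\ln N$ at some $y\in B(x,i)$. It satisfies the hypothesis of lemma 5(a) with $\rho=1$.

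Use single steps of that lemma to reach distance $i$ or $i+1$ from $x$, and then $t$ further steps. This gives $2^t$ half-edges at nodes $b$ with $|G(b,b;z')|\ge C^{-r}m_i$. Choose one whose probe is clean and radiates at $z$ and $z'$. If $m_i\le\kappa^{-2}$, make this choice among any $2^t$ half-edges in such positions.

The choice of $i$ gives (10) in the ball. Equation (8) with $\psi=G\delta_x$ gives it on the probe. ∎

For an address and a value of $\tau$, let $\mathcal A$ be the following event. The ball $B(x,2r+1)$, the path to the probe, the probe and the branches of its ports induce a tree, and the probe is clean and radiates at $z'$. This event is a union of permutation orbits, and $\mathcal M_x$ is constant on each orbit. There are $N^{o(1)}$ addresses and values of $\tau$. Lemmas 8 and 9 and (5) therefore give, for any $y\ge0$,
$$\mathbb E\big[\bar G(x)^s;\ x\in\mathcal D\setminus X,\ y\le\Sigma\le CM\big]\le N^{\epsilon+o(1)}\eta^{1-s}\,\mathbb P\big(x\in\mathcal D,\ \Sigma\ge y-M/4\big)+N^{-10}.\tag{11}$$

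The restriction on $\Sigma$ excludes few eigenvalues.

**Lemma 10.** *W.h.p. all but $N^{\gamma-\epsilon}$ eigenvalues $\lambda\in[E_\gamma,\Lambda_0]$ satisfy $\Sigma(\lambda+\mathrm iN^{-\gamma})\le M$. For these, $\Sigma(z)\le2M$ whenever $|\lambda-E|\le\eta$.*

*Proof.* We may assume $|\mathcal D|/\kappa\le M$. For a violating $\lambda$, take the largest $\eta=2^jN^{-\gamma}$ with $\Sigma(\lambda+\mathrm i\eta)>M$. Then $\eta\le\kappa$, and the nearest $E\in\eta\mathbb Z$ has $M/2\le\Sigma(z)\le4M$. By (3), the number of eigenvalues assigned to this $z$ is at most $N^{o(1)}\eta\sum_{x\in\mathcal D}\bar G(x)$.

For fixed $\eta$ we have $\eta\sum_E\bar G(x)\le C\ln N$ and $\eta\sum_E\Sigma\le C|\mathcal D|\ln N$. The first bound shows that the nodes of $X$ contribute $N^{o(1)}$ in expectation. By the second bound and (11) with $s=1$, the other nodes contribute at most
$$N^{\epsilon+o(1)}\,\mathbb E\Big[|\mathcal D|\,\eta\sum_E1\{\Sigma\ge M/4\}\Big]\le N^{\epsilon+o(1)}\frac{\mathbb E|\mathcal D|^2}M\le N^{\gamma-2\epsilon+o(1)}.$$
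Sum over $\eta$ and use Markov's inequality. ∎

## 5. Evaluation of the exponent

### 5.1. Upper bound on the number of occupied nodes

Take $s$ as in proposition 6 and put
$$\mathcal S=\sum_{x,x'\in\mathcal D}|G(x,x')|^s,\qquad F_j=\mathbb E[\mathcal S;\ \Sigma\le jM].$$
We claim that, for each fixed $j$,
$$F_j\le N^{\gamma+2\epsilon}\eta^{1-s}\,(1+F_{j+1}/N).\tag{12}$$
Events that fail w.o.p. are negligible here, since $\mathcal S\le N^4$.

First consider pairs whose domains meet. Each node belongs to $N^{o(1)}$ such pairs. We use (11) for nodes outside $X$, and $\bar G^s\le N^\gamma\eta^{1-s}$ for nodes in $X$. The total is at most $N^{\gamma+\epsilon+o(1)}\eta^{1-s}$. Pairs with disjoint domains and both nodes in $X$ obey the same bound, since their expected number is $N^{o(1)}$.

For the remaining pairs we may assume by symmetry that $x\notin X$. Fix the address and the value of $\tau$ in lemma 9. Condition on $\mathcal M_{x'}$ and on the disjoint pattern $\mathcal P$ formed by $\mathcal M_x$ and the path from $x$ to $v_n$. Add to $\mathcal A$ the requirement that the probe avoid the nodes of $\mathcal M_{x'}$.

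On $\mathcal A$, permute the tips uniformly; off $\mathcal A$, do nothing. Then release all pairs of $\mathcal P$. The resulting matrix $\tilde J$ has the law conditioned on $\mathcal M_{x'}$ alone. Given $\tilde J$ and the orbit, $J$ is uniform on the orbit.

The difference $J-\tilde J$ is supported on the set $Y$ of nodes within distance one, in $\tilde J$, of the nodes of $\mathcal P$. The nodes actually affected are those of $\mathcal P$, the tips, and the ends of the $N^{o(1)}$ links sampled during the release. The first two kinds are covered by (10). For the third, the conditional mean of $\sum|G(x,y)|^2$ given $J$ is at most $N^{o(1)}\bar G(x)/(N\eta)=o(\bar G(x))$.

Hence, with conditional probability at least $1/2$, the identity $G=\tilde G+G(J-\tilde J)\tilde G$ gives
$$|G(x,x')|^s\le N^{o(1)}\big(1+|G(b,b;z')|^s\big)\sum_{y\in Y}|\tilde G(y,x')|^s .$$
By (5), $\tilde J$ has $\Sigma\le(j+1)M$. Lemma 8 bounds the orbit average of the bracket by $2N^\epsilon\eta^{1-s}$. Given $\mathcal M_{x'}$, each node of $\mathcal P$ is exchangeable in $\tilde J$ with at least $cN$ others. The conditional contribution of the pair is therefore at most
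$$N^{\epsilon-1+o(1)}\eta^{1-s}\ \mathbb E\big[\|G\delta_{x'}\|_s^s;\ \Sigma\le(j+1)M\ \big|\ \mathcal M_{x'}\big].$$
Now sum over patterns, addresses, $\tau$, $x$ and $x'$, using the near-independence of disjoint patterns and (3). The result is at most $N^{\epsilon-1+o(1)}\eta^{1-s}\,\mathbb E|\mathcal D|\,F_{j+1}$. This proves (12).

Choose
$$\eta=\max\big(N^{-\gamma},\,N^{-(1-\gamma-3\epsilon)/(s-1)}\big).$$
The coefficient of $F_{j+1}$ in (12) is then at most $N^{-\epsilon}$. A bounded number of iterations gives $F_2\le2N^{\gamma+2\epsilon}\eta^{1-s}$.

For $E\in\eta\mathbb Z$ put $\Pi_E(x)=\sum_{|\lambda_k-E|\le\eta}(V^k_x)^2$. This is at most $2\eta^2\|G\delta_x\|_s^2$. By (3) and Markov's inequality, w.h.p.
$$\sum_{E:\ \Sigma\le2M}\ \sum_{x\in\mathcal D}\Pi_E(x)^{s/2}\le N^{\gamma+3\epsilon}.$$
Let $\vartheta=N^{-10\epsilon/(2-s)}$ and $S_E=\{x\in\mathcal D:\Pi_E(x)\ge\vartheta\}$. The sum of $\Pi_E(x)$ over these $E$ and over $x\in\mathcal D\setminus S_E$ is at most $N^{\gamma-2\epsilon}$. Also $|S_E|\le3M\eta/\vartheta$, since the window contains at most $3M\eta$ eigenvalues.

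By lemma 10, all but $2N^{\gamma-\epsilon}$ eigenvectors with eigenvalue in $[E_\gamma,\Lambda_0]$ thus have squared norm at most $N^{-\epsilon}$ on $\mathcal D\setminus S_E$, for some such $E$. By (3), each of them is within $o(1)$ of a vector $f$ with $\|f\|_s\le N^{o(1)}|S_E|^{1/s-1/2}$. By (4), it has squared norm $1-o(1)$ on $12N^\epsilon M\eta/\vartheta$ nodes.

As $\epsilon\to0$ and then $s\downarrow\max(1,\beta)$, the exponent of this number tends to $D(\gamma)$. This proves (i).

### 5.2. Lower bound on the tails of eigenvectors

Statement (ii) is trivial unless $\beta\gamma>1$, which we now assume. In the rest of section 5 the letter $s$ denotes a number in $(1/\gamma,\beta)$.

**Lemma 11.** *W.h.p. every real unit vector $f$ with $\|(E-J)f\|\le N^{-1/2}$, for some $|E-\Lambda_0|\le\ell^{-3/2}$, satisfies $|f|\ge(N\ln^2N)^{-1/s}\|f\|_s$ on at least $Ne^{-\ell^5}$ nodes.*

*Proof.* Put $R=\lceil\ell^4\rceil$ and $\xi=1/(100R)$. For $m=o(N)$, the expected number of subgraphs with $m$ nodes and $m+i$ links is at most $C^m(dm/N)^i$. Take $i=\lfloor\xi m\rfloor+1$ and sum over $m$. It follows that w.h.p. every subgraph with $m\le Ne^{-\ell^5/2}$ nodes has at most $(1+\xi)m$ links.

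Some dyadic level set $S=\{\mu\le|f|<2\mu\}$ has $|S|\mu^s\ge\|f\|_s^s/\ln^2N$. It suffices to rule out $|S|<Ne^{-\ell^5}$.

In that case grow a breadth-first forest from $S$ to distance $2R$. Take any $k\le2|S|$ links outside the forest that join its nodes. With $S$ and the forest paths to $S$, they form a subgraph with $m\le(1+8R)|S|$ nodes and $m-|S|+k$ links. Hence $k\le1.1|S|$, so there are at most $1.1|S|$ such links in all. Each spoils at most two of the at least $3|S|$ half-edges at $S$. Thus at least $|S|/2$ half-edges have disjoint tree-like branches of depth $2R-1$.

The residual $(E-J)f$ has $s$-norm at most $N^{1/s-1}\|f\|_s$. By averaging, on one of these branches $f$ has $s$-norm at most $C\mu\ln^2N$ and the residual has $s$-norm at most $\mu N^{-c}$.

Put $i=\lceil\ell^2\rceil$. Lemma 5, with (2) and lemma 2(a, c), gives a link $(b,b')$ in this branch such that $|f(b)|\ge\mu(\ln N)^{-C}$, the branch $T$ rooted at $b'$ and cut at depth $R$ is thin, and
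$$\sum_{|y|=i}G_T(b',y;\Lambda_0)^s\ge e^{ci}.$$
Solve for $f$ on $T$. By lemma 4, at depth $i$,
$$|f(y)|\ge e^{-o(i)}G_T(b',y;\Lambda_0)\,|f(b)|-\mu e^{-c\ell^3}.$$
So $f$ has $s$-norm at least $\mu e^{c\ell^2}$ on $T$, a contradiction. ∎

### 5.3. Upper bound on the largest entry

Take $\epsilon<\gamma-1/2$, $\eta=N^{-\gamma+\epsilon}$ and $E\in\eta\mathbb Z$. Let $\mathcal H_E$ be the spectral subspace of $[E-\eta,E+\eta]$. For a power of two $\mu_0\in[N^{-2},1]$, let $\mathcal F(\mu_0)$ be the event that $\mathcal H_E$ has a subspace of dimension at least $e^{\ell^7}$ in which every unit vector has modulus at least $\mu_0$ on at least $Ne^{-\ell^5}$ nodes.

**Lemma 12.** *W.o.p., if $\mathcal F(\mu_0)$ holds and a ball probe at $b$ is clean and radiates at $z$, then every unit vector $\phi\in\mathcal H_E$ has $|\phi(b)|\le\max(\sqrt\eta,\ e^{\ell^7}\eta/\mu_0)$.*

*Proof.* Fix the half-edge, reveal the probe, and tie two ports at each tip. The number of tips lies between $2^{\ell^6}$ and $e^{C\ell^6}$. Condition on $J'$.

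We may assume that some list and some signs give a matrix $J_0$ satisfying $\mathcal F(\mu_0)$, and we fix one. In the corresponding subspace, let $\mathcal H'$ consist of the vectors vanishing on the probe and on the ends of that list. This space is determined by $J'$ and has dimension at least $e^{\ell^7}/2$. On it $J'\psi=J_0\psi$, so $\|(E-J')\psi\|\le\eta\|\psi\|$.

Now sample the actual list, and put $k=\lceil\ln^2N\rceil$. Given any set of at most $k$ of its links, choose a unit vector in $\mathcal H'$ vanishing at their ends. Each further link meets a node where this vector has modulus at least $\mu_0$ with conditional probability at least $ce^{-\ell^5}$. A union bound shows that w.o.p. some link does so, for every such set.

We can therefore choose unit vectors $\psi_1,\dots,\psi_k\in\mathcal H'$ and tied ports $q_1,\dots,q_k$ successively as follows. The vector $\psi_i$ vanishes at $q_j$ and $q_j^*$ for $j<i$. Its largest modulus over the tied ports is $\mu_i\ge\mu_0$, and it is attained at $q_i$. These choices do not involve the signs $\sigma_q=J_{qu}$ of the deleted links.

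Suppose that $\phi$ violates the bound. We have $\zeta\le3\sqrt\eta$ and $|\psi_i^{\rm T}(J-J')\phi|\le2\eta$. By (7),
$$\frac{\psi_i^{\rm T}(J-J')\phi}{\phi(b)}=\sum_q\sigma_q\,\alpha_{u(q)}\big[\psi_i(q)-g_qJ'_{qq^*}\psi_i(q^*)\big]+O(e^{C\ell^6}\delta_N\mu_i),$$
where $u(q)$ is the tip of $q$. Hence the sum is $O(e^{C\ell^6}\delta_N\mu_i)$.

The coefficients of the sum do not depend on the signs $\sigma_q$. That of $\sigma_{q_j}$ vanishes for $j<i$. That of $\sigma_{q_i}$ has modulus at least $0.4|\alpha_{u(q_i)}|\mu_i\ge e^{-C\ell^6}\mu_i$. Once the other signs are given, the $k$ conditions thus determine $\sigma_{q_k},\dots,\sigma_{q_1}$ in turn. This has probability at most $2^{-k}$. ∎

*Proof of (ii).* Windows with fewer than $N^{\epsilon/2}$ eigenvalues contain $O(N^{\gamma-\epsilon/2})$ eigenvalues in all. By this and lemma 10, we need only consider windows with $\dim\mathcal H_E\ge N^{\epsilon/2}$ and $\Sigma\le2M$.

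Let $\mu$ be the maximum of $|\phi(x)|$ over unit vectors $\phi\in\mathcal H_E$ and $x\notin X$. A unit vector $\psi\in\mathcal H_E$ vanishing on $X$ has $\|\psi\|_s^s\ge\mu^{s-2}$. Since $|X|\le N^{o(1)}$ w.h.p., lemma 11 shows that $\mathcal F(\mu_0)$ holds with
$$\mu_0\ge N^{-1/s-o(1)}\mu^{1-2/s}.$$
If $\mu\ge\sqrt\eta$, apply lemma 5(a) to a maximizing $\phi$ and $x$. This gives a clean radiating ball probe with $|\phi(b)|\ge\mu(\ln N)^{-C}$. By lemma 12, in either case
$$\mu\le N^{o(1)}\max\big(\sqrt\eta,\ \eta N^{1/s}\mu^{2/s-1}\big),$$
and hence
$$\mu^2\le N^{o(1)}\max\big(\eta,\ (N\eta^s)^{1/(s-1)}\big).$$
As $\epsilon\to0$ and $s\uparrow\beta$, the exponent tends to $-D(\gamma)$, because $D(\gamma)<\gamma$. Finally, at most $|X|/\eta\le N^{\gamma-\epsilon+o(1)}$ eigenvectors have squared norm above $\eta$ on $X$. This proves (ii) and completes the proof of theorem 1. ∎

## 6. Summary

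For unbiased signs and bounded fluctuating degrees of at least three, we determined how many nodes most of the first $N^\gamma$ eigenvectors occupy, for every $\gamma<1$. The answer is $N^{o(1)}$ when $\beta\gamma\le1$, and $N^{(\beta\gamma-1)/(\beta-1)+o(1)}$ otherwise. The proof uses only the randomness of the network and its signs.

The theorem does not cover biased signs, nodes of degree one or two, or ranks proportional to $N$. It allows a vanishing fraction of exceptional eigenvectors, and it does not resolve the factors $N^{o(1)}$.

## Appendix A. Proofs of lemmas 2 and 3

*Lemma 2(a).* Let $\underline g$ and $\bar g$ be the values at height $m$ above the boundary values $0$ and $K^{-1/2}$. By induction, $\underline g\le K^{-1/2}m/(m+1)$ and
$$\bar g-\underline g=\bar g\,\underline g\sum_v(\bar g_v-\underline g_v)\le K^{-1/2}/(m+1).$$
Since $\underline g\ge K^{-1/2}/2$, the claim follows.

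*Existence of $\varphi$.* For $|x|=m$ let $\omega(x)$ be $w(x)$ computed with zero values at depth $m$, and put $b_m=\mathbb E\sum\omega(x)^s$. By (a), $\omega\le w\le2m^2\omega$, whatever the values at depth $m$. Cutting the tree into independent blocks of $m$ generations gives
$$b_m^k\le\mathbb EZ_{km}(s)\le\big((2m^2)^sb_m\big)^k.$$
Thus $\varphi(s)$ exists and equals $\lim m^{-1}\ln b_m$.

*Lemma 2(b).* For large $m$ the weights $\xi_x=(2m^2\omega(x))^s\theta^{-m}$ satisfy $\xi_x\le1$ and $\mathbb E\sum\xi_x<1$. Let $W_k$ be the sum of the products of these weights over $k$ blocks, so that $Z_{km}\le\theta^{km}W_k$. The sum $\sum\xi_x$ is bounded, so $\mathbb E\exp(y\sum\xi_x)\le e^y$ for all small $y>0$. Induction on $k$ gives $\mathbb Ee^{yW_k}\le e^y$, and Markov's inequality applies.

*Lemma 2(c).* Take $1<\theta<b_m$ and $\xi_x=\omega(x)^s/\theta$. The same induction gives $\mathbb Ee^{-yW_k}\le e^{-y}$ for small $y$. Hence $Z_{km}\ge\theta^k/2$ with probability bounded below. Apply this to the at least $2^{\lfloor c'n\rfloor}$ independent subtrees at depth $\lfloor c'n\rfloor$, with $c'$ small.

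*Lemma 3.* Let $\xi$ be large and $m=\lceil3\log_2\ln\xi\rceil$. Given the first $m$ generations, $g_o=F\big((g_x)_{|x|=m}\big)$, where $\omega(x)^2\le\partial_xF\le4m^4\omega(x)^2$. The second derivatives of $F$ are $O(m)$.

From each $x$ follow the first children, revealing their degrees and side subtrees. After $i$ steps $g_x=\Phi_i(g')$, where $g'$ is a fresh copy of $g_o$. The map $\Phi_i$ is a composition of maps of $[0,K^{-1/2}]$ with derivatives in $[\Lambda_0^{-2},1/K]$ and bounded second derivatives. So $\Phi_i'$ varies by a bounded factor. Stop as soon as $\sup\Phi_i'\le1/(4m^4\omega(x)^2\xi)$.

Given what has been revealed, the $g_x$ are independent and range over intervals of length at most $C^m/\xi$. Linearizing $F$ therefore costs $C^m\xi^{-2}$. The variable $g'$ is not constant, because a constant cannot solve (1) for two offspring numbers. Thus each term $\xi\,\partial_xF\,g_x$ has range at most 1 and variance at least $cm^{-8}$. There are at least $2^m$ terms, so
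$$|\mathbb Ee^{\mathrm i\xi g_o}|\le\exp(-c2^mm^{-8})+C^m/\xi=\xi^{-1+o(1)}.$$
Esseen's inequality [14] bounds $\sup_y\mathbb P(|g_o-y|\le\delta)$ by $C\delta\int_0^{1/\delta}|\mathbb Ee^{\mathrm i\xi g_o}|\,d\xi$, which completes the proof. ∎

## Appendix B. A proof of proposition 6

### B.1. The set of defects

Consider the branching tree whose root has degree law $(p_k)$, with labels as in section 3.1. Let $T$ and $T^+$ be its balls of radii $2r$ and $2r+1$. Put $\varpi=N^{\gamma-1}/\kappa$, and choose $E_\gamma$ with
$$\mathbb P(\lambda(T^+)>E_\gamma)\le\varpi\le\mathbb P(\lambda(T^+)\ge E_\gamma).$$
A full $K$-ary tree of depth $i=\lfloor\frac12\log_K\ln N\rfloor$ occurs with probability at least $e^{-C\sqrt{\ln N}}$, and its first eigenvalue is $\Lambda_0\cos(\pi/(i+2))$. Hence $E_\gamma\ge\Lambda_0-C\ell^{-2}$.

By the second moment method for patterns, w.h.p. at least $N\varpi/2$ balls of radius $2r+1$ are trees with first eigenvalue at least $E_\gamma$. At least $N\varpi C^{-r}\ge N^\gamma$ of them are disjoint and non-adjacent. The min-max principle gives the eigenvalue count in (a).

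Choose $c_0>0$ with $e^{-c_0}>\max(e^{\varphi(s)},K^{-s/2})$. Declare $v\notin\mathcal D$ if $T=B(v,2r)$ is a tree and
$$\lambda(T)\le E_--e^{-\ell^2},\qquad\sum_{\mathrm{dist}(v,x)=i}G_T(v,x;E_-)^s\le e^{c_0(r/4-i)}\quad(0\le i\le r).\tag{B1}$$
We show that (B1) fails on the branching tree with probability at most $N^{\gamma-1+o(1)}$. The near-independence of disjoint patterns then gives the bound on $\mathbb E|\mathcal D|^2$.

Call a node *deficient* if its degree in $T$ is below $d$, and put $m=\lceil\ell^{-20}\ln N\rceil$. We use four properties.

1. Attaching a leaf to any one deficient node leaves the first eigenvalue at most $E_\gamma$.
2. Every node is within distance $3\ell$ of a deficient node.
3. No connected set of at most $\ln N$ nodes contains $m$ aggregated nodes at mutual distances above $2a$.
4. $\sum_{|x|=i}G_T(o,x;\Lambda_0)^s\le e^{-c_0i}\ln^3N$ for $i\le r$.

If property 1 fails at a site, resetting its label to $d$ gives $\lambda(T^+)>E_\gamma$. So it fails with probability at most $Cd^{2r+1}\varpi$. The others hold w.o.p. A failure of property 2 requires at least $\ln^2N$ specified labels to equal $d$. Property 3 follows from (2), independence and a union bound over $N^{O(1)}$ choices. Property 4 follows from lemma 2(b).

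Assume all four properties, and first take $E=E_\gamma$. By property 1 and the Schur complement, $\lambda(T)<E$ and $G_T(y,y)\le E$ at deficient nodes. Diagonal entries at neighbouring nodes differ by a factor of at most $E^2$. By property 2, all entries of $G_T$ are then at most $(\ln N)^C$.

Let $Y$ be the set of aggregated nodes, and form clusters by joining those at distance at most $h$. By property 3, a maximal subset of a cluster with mutual distances above $2a$ has fewer than $m$ points. So a cluster has at most $md^{2a+1}\le\ln^2N$ nodes.

The forest $T\setminus Y$ is thin. Eliminating it writes the $Y$-block of $G_T$ as $(E-H_0-H_1)^{-1}$. Here $H_0$ and $H_1$ have non-negative entries, $H_0$ acts within clusters and $H_1$ between them. Lemma 4 gives $\|H_1\|\le e^{-c\ell^8}$. The block-diagonal matrix $(E-H_0)^{-1}$ is entrywise at most $G_T$, so its norm is at most $(\ln N)^C$. Therefore $\|G_T\|\le(\ln N)^C$, which implies the first part of (B1).

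Now take $E=E_-$. Every $g_u$ is at most $e^{\ell^2}$. If $\mathrm{dist}(u,Y)>h$, cut the subtree $T_u$ at depth $h$. This changes $g_u$ by $f^{\rm T}G_{T_u}f$, where $f$ is the flux of the truncated Green function across the cut. By lemma 4, $\|f\|\le e^{-c\ell^8}$ and $g_u(E_-)\le(1+o(1))g_u(\Lambda_0)$.

By property 3, a path of length at most $r$ has at most $3hm$ nodes within distance $h$ of $Y$. Hence $G_T(o,x;E_-)\le e^{o(r)}G_T(o,x;\Lambda_0)$ for $|x|\le r$. Property 4 gives the rest of (B1).

### B.2. Sums over signed paths

The next bound is a random-sign version of Haagerup's inequality, proved by iterating the noncommutative Khintchine inequality as in [16]. The latter states [15] that, for real matrices $A_e$ of dimensions at most $e^m$, with $m\ge2$, and independent unbiased signs,
$$\Big(\mathbb E\Big\|\sum\sigma_eA_e\Big\|^m\Big)^{1/m}\le C\sqrt m\,\max\Big(\Big\|\sum A_eA_e^{\rm T}\Big\|,\Big\|\sum A_e^{\rm T}A_e\Big\|\Big)^{1/2}.$$

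**Lemma 13.** *Fix a graph with at most $N$ nodes, degrees at most $d$ and girth above $2r$, and let $1\le s\le2$. Give each oriented path $P$ of length $r$ a weight $w(P)\ge0$, with $\sum_{P\ni v}w(P)^s\le1$ for every node $v$. Let $W(x,y)$ be the weight of the path from $x$ to $y$ times the product of independent unbiased link signs along it. Then w.o.p. $\|W\|_{s\to s}\le e^{C\ell^2}$.*

*Proof.* First let $s=2$ and $m=\lceil\ln^2N\rceil$. For $i\le j$ let $W^{ij}$ have rows indexed by the segments $P_{[0,i]}$ and columns by the segments $P_{[j,r]}$. Its entry is $w(P)$ times the product of the signs on $P_{[i,j]}$. Then $W^{0r}=W$. The matrix $W^{ii}$ is block diagonal according to the node $P_i$, and each block has Hilbert–Schmidt norm at most 1.

For $i<j$ put $k=\lfloor(i+j)/2\rfloor$. Select each link independently with probability $1/r$, and keep only the paths whose unique selected link is $P_{[k,k+1]}$. Every path is kept with the same probability, which is at least $1/(3r)$. By convexity it suffices to bound the thinned matrix, at the cost of a factor $3r$.

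The thinned matrix is $\sum_e\sigma_eA_e$ over the selected links, and the $A_e$ involve only unselected signs. By the girth assumption, $e$ and $P_{[j,r]}$ determine $P_{[k,r]}$. So the block row $(A_e)_e$ is the thinned $W^{ik}$ up to column signs. Likewise the block column is the thinned $W^{k+1,j}$ up to row signs.

The Khintchine inequality thus halves $j-i$ at the cost of a factor $Cr\sqrt m$. After $O(\ell)$ steps we get $(\mathbb E\|W\|^m)^{1/m}\le e^{C\ell^2}$, and Markov's inequality applies.

For general $s$, weights below $d^{-r}$ contribute norm at most 1. Split the others into $O(r)$ dyadic classes. In the class $(y/2,y]$, at most $n=(2/y)^s$ paths pass through any node. Its norm is at most $ny$ for exponent 1 and $e^{C\ell^2}\sqrt n\,y$ for exponent 2. Riesz–Thorin interpolation gives $e^{C\ell^2}n^{1/s}y=2e^{C\ell^2}$. ∎

### B.3. The resolvent outside the defects

Condition on the unsigned graph. After deleting $\mathcal D$ its girth exceeds $2r$. For real $E\in[E_-,d+1]$, let row $x$ of a matrix $\Gamma$ be row $x$ of the signed Green function of the ball of radius $r-1$ about $x$ in this graph. Then
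$$\Gamma(E-J^\circ)=I-W,\qquad\|\Gamma\|_{s\to s}\le d^re^{\ell^2},$$
where $W$ is a sum over signed paths of length $r$.

Let the path from $x$ to $y$ pass through $v$, and put $T=B(v,2r)$. By monotonicity its weight is at most
$$E_-\,G_T(x,y)=E_-\,\frac{G_T(x,v)G_T(v,y)}{G_T(v,v)}\le E_-^2\,G_T(x,v)G_T(v,y),$$
with all Green functions taken at $E_-$. By (B1), $\sum_{P\ni v}w(P)^s\le Cre^{-c_0r/2}$. Lemma 13 gives $\|W\|_{s\to s}\le1/2$ w.o.p., and so $\|(E-J^\circ)^{-1}\|_{s\to s}\le2d^re^{\ell^2}$.

Apply this on a grid of mesh $\kappa$. Since $\kappa d^re^{\ell^2}\to0$, the Neumann series extends the bound to all $z$ within $3\kappa$ of the grid. In particular $J^\circ$ has no eigenvalue in $[E_-,d]$, which proves (b). ∎

## Appendix C. A leave-one-out inequality

**Lemma 14.** *Let $\mathrm{cl}$ be an increasing map on the subsets of a finite set $\Omega$, and let $Q\ge1$. Suppose that $|\mathrm{cl}(S)|<|\Omega|/(4Q)$ whenever $|S|\le5k^2Q^2$. If $e_1,\dots,e_k$ are independent and uniform in $\Omega$, then*
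$$\mathbb P\big(e_i\in\mathrm{cl}(\{e_j:j\ne i\})\text{ for all }i\big)\le Q^{-k}.$$

*Proof.* We use the maximal conditioning argument familiar from sunflower bounds [17]. Call the event $\mathcal B$ and suppose that $\mathbb P(\mathcal B)>Q^{-k}$. Choose a set of indices $I$ and values $e_I$ maximizing $Q^{-|I|}\mathbb P(\mathcal B\mid e_I)$. Some index, say $k$, is not in $I$.

Given $e_I$ and $\mathcal B$, any set $I'$ of the other coordinates has density at most $Q^{|I'|}$ with respect to the uniform law. The density of $e_k$ is therefore at least $1/2$ on at least a fraction $1/(2Q)$ of $\Omega$. Condition also on such a value $e$. The densities are then at most $2Q^{|I'|+1}$.

Draw $m=\lceil4kQ^2\rceil$ uniform samples for each remaining coordinate. Let $Y$ count the selections, one sample per coordinate, that complete $(e_I,e)$ to a point of $\mathcal B$. Grouping pairs of selections by the set $I'$ on which they coincide gives
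$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{I'\ne\emptyset}\frac{2Q^{|I'|+1}}{m^{|I'|}}\le2.$$
So $Y>0$ with probability at least $1/2$. In that case $e$ lies in the closure of $e_I$ together with the samples. This closure has expected size at least $|\Omega|/(4Q)$, a contradiction. ∎
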